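\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sM}{\mathsf M}
\newcommand{\bd}{\mathbf d}
\DeclareMathOperator{\idty}{Id}
\DeclareMathOperator{\Ran}{Ran}
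\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\Lip}{Lip}

\title{Complete controllability of Lipschitz systems with additive control:
a Kalman condition and uncomputable critical times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the system $\dot x=N(x)+Bu$ with an autonomous, globally Lipschitz drift, a constant input matrix and unconstrained controls. Its critical time $T_*$ is the infimum of the horizons on which it is completely controllable. We prove that $T_*=0$ if and only if an explicit chain of subspaces, which is Kalman's chain when $N$ is linear, fills the state space. For rational piecewise affine data this is a finite test. No such test exists for positive values of $T_*$. We show that every positive upper semicomputable number, including $+\infty$, is the critical time of a Hopfield network with rational weights, ReLU or softplus activation, and a fixed number of neurons. Consequently, some network with integer weights has an uncomputable critical time, and complete controllability on any prescribed interval is undecidable, even for contracting networks with bounded weights. Moreover, the steering energy of controllable networks has no computable bound.
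\end{abstract}

\noindent\textbf{Key words.} Complete controllability; Kalman condition; minimal time; Hopfield networks; Lur'e systems; computability.

\smallskip
\noindent\textbf{MSC codes.} 93B05, 93C10, 93C15, 03D35, 03D78.

\section{Introduction}\label{s:intro}
This paper is concerned with the complete controllability of
\begin{equation}\label{eq:sys}
\dot x(t)=N(x(t))+Bu(t),\qquad x(0)=x^0,\quad t\in[0,T].
\end{equation}
The state $x(t)$ lies in $\R^d$, the drift $N$ is globally Lipschitz, $B\in\R^{d\times k}$ is constant, and the control $u\in L^\infty((0,T);\R^k)$ is unconstrained. The motivating example is the Hopfield network~\cite{Hopfield}
\begin{equation}\label{eq:hop}
\dot x=-\lambda x+W\sigma(x)+Bu,\qquad B=\begin{pmatrix}\idty_k\\0\end{pmatrix},
\end{equation}
with leak rate $\lambda$, weight matrix $W$, a scalar activation $\sigma$ applied to each coordinate, and $k$ stimulated neurons.

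For a linear drift, one rank computation decides controllability on all intervals, and the Gramian provides a control together with its energy~\cite{Kalman}. Fixed-point arguments extend the sufficient part of this theory to bounded perturbations~\cite{Lukes} and to systems with uniformly invertible Gramians~\cite[Theorem~3.40]{Coron}. Tamekue and Ching~\cite{TC} developed a Gramian synthesis for Lipschitz drifts on a prescribed interval, aimed at Hopfield and Lur'e systems. They asked for state-space conditions that play the role of the linear equivalence between controllability and invertibility of the Gramian; the underactuated case is singled out again in~\cite{TYC}. Lie bracket methods give sufficient conditions for small-time controllability~\cite{JK,BP}. Necessary and sufficient conditions are known for planar systems~\cite{Sun}, for certain networks whose input enters through the activation~\cite{SQ}, and for conewise linear systems under a right-invertibility assumption~\cite{CHS}.

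In the negative direction, reachability in unbounded discrete time is undecidable for saturated and ReLU systems~\cite{BT,SZ}. Liu and Shevchenko recently deduced the undecidability of global controllability of polynomial systems from that of asymptotic stability, as reported in~\cite{SLL}. The setting of~\cite{TC} looks much tamer. When the horizon and the Lipschitz constant are both fixed, the flow distorts distances by at most a fixed factor, whatever the control, and it has no time to carry out a long simulation. We show that Kalman's theorem extends to all systems~\eqref{eq:sys} if controllability is required on \emph{every} interval, and that it has no effective extension if controllability is required on \emph{one given} interval.

Let $T_*\in[0,\infty]$ be the \emph{critical time}, that is, the infimum of the horizons on which the system is completely controllable. Our results are as follows.
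\textit{(i) A nonlinear Kalman condition:} For every globally Lipschitz $N$, one has $T_*=0$ exactly when a chain of subspaces $V_0\subset\dots\subset V_d$ ends at $\R^d$ (Theorem~\ref{thm:kalman}). The condition is decidable for rational piecewise affine data. For large Gaussian ReLU networks it has a sharp threshold at $k/d=2/3$.
\textit{(ii) Realization of critical times:} Every upper semicomputable $\tau\in(0,\infty]$ is the critical time of a network~\eqref{eq:hop} with rational weights and ReLU or softplus activation, with $d$ and $k$ independent of $\tau$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:rice}). This is the main result.
\textit{(iii) Limits of controllability tests:} For these networks, one can decide whether $T_*=0$, but one cannot decide any property of $T_*$ that separates two positive upper semicomputable numbers. In particular, complete controllability on a given interval is undecidable.
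\textit{(iv) Energy and scalar inputs:} The steering energy of controllable networks has no computable bound, and the realization theorem also holds for Lur'e systems with one input.

In the proof of (ii), the control supplies a root of a Diophantine equation, encoded at an arbitrarily small scale, and the network only has to verify it. A storage function shows that no control gains from an inexact encoding. The classical ingredients are the solution of Hilbert's tenth problem~\cite{Mat}, the use of trigonometric functions to detect integers~\cite{Rich}, Carleman linearization, exact penalties, and dissipation inequalities~\cite{Willems}. The statement is modeled on the theorem of Hochman and Meyerovitch~\cite{HM} on entropies of shifts of finite type. In (i), sufficiency uses the saturation method of Jurdjevic and Kupka~\cite{JK}, and related chains of subspaces appear in the theory of linear systems with constrained controls~\cite{Sussmann,Veliov}.

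Section~\ref{s:prereq} recalls the tools we need. Section~\ref{s:short} treats arbitrarily short horizons, and Section~\ref{s:fixed} treats prescribed ones. Section~\ref{s:conclusion} lists open questions. The longer proofs are in Appendix~\ref{app}.

\begin{notation}
We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and maximum norms, and $\|\cdot\|$, $\|\cdot\|_1$ for the operator norms induced by the first two. We set $s_+=\max(s,0)$ and $s_-=\max(-s,0)$, coordinatewise for vectors. \emph{Homogeneous} means positively homogeneous of degree one. The constant $C$ may change from line to line.
\end{notation}

\begin{assumption}\label{ass}
The drift $N:\R^d\to\R^d$ is globally $\Lambda_1$-Lipschitz, with $\Lambda_1>0$, and activations are globally Lipschitz. An activation $\sigma$ is called \emph{rectifying} if $\sup_{s\in\R}|\sigma(s)-s_+|<\infty$.
\end{assumption}

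\begin{remark}
ReLU, $\sigma(s)=s_+$, and softplus, $\sigma(s)=\log(1+e^s)$, are rectifying. With softplus, the drift of~\eqref{eq:hop} has bounded first and second derivatives, so it meets the standing assumptions of~\cite{TC}.
\end{remark}

\section{Prerequisites on flows, convexity and computability}\label{s:prereq}

\begin{definition}
Let $\cR(T,x^0)$ be the set of endpoints $x(T)$ of solutions of~\eqref{eq:sys}. The system is \emph{completely controllable on $[0,T]$} if $\cR(T,x^0)=\R^d$ for all $x^0$. The \emph{critical time} $T_*$ is the infimum of all such $T>0$, with $\inf\emptyset=\infty$.
\end{definition}

Since one may wait before steering, the system is completely controllable on $[0,T]$ for every $T>T_*$. The next estimates follow from Gronwall's lemma.

\begin{lemma}
Let $\dot x=N(x)+\varrho$ and $\dot{\bar x}=N(\bar x)+\bar\varrho$, with $\varrho,\bar\varrho$ integrable, and put $\delta=x-\bar x$. Then
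\begin{equation}\label{eq:gr1}
|\delta(t)|\le e^{\Lambda_1t}\Big(|\delta(0)|+\sup_{s\le t}\Big|\int_0^s(\varrho-\bar\varrho)\Big|\Big).
\end{equation}
If $\varrho=\bar\varrho$, then
\begin{equation}\label{eq:gr2}
|\delta(t)-\delta(0)|\le(e^{\Lambda_1t}-1)|\delta(0)|.
\end{equation}
\end{lemma}

A nonempty closed convex set $K$ has \emph{recession cone} $\rec K=\{w:K+\R_+w\subset K\}$ and \emph{lineality space} $\lin K=\rec K\cap(-\rec K)$. The cone $\rec K$ consists of all limits of sequences $t_nw_n$ with $w_n\in K$ and $t_n\downarrow0$, and $K$ is bounded if and only if $\rec K=\{0\}$~\cite[Section~8]{Rock}. In particular, closed convex sets at finite Hausdorff distance have the same recession cone.

A number $\tau\in(0,\infty]$ is \emph{upper semicomputable} if it is the infimum of the list of rationals printed by some Turing machine; the list may be empty, finite or infinite. All positive computable numbers are of this kind. So is the uncomputable number $2-\sum_{j\in H}2^{-j}$, where $H\subset\{1,2,\dots\}$ is the halting set. We identify machines with their code numbers and use the following result.

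\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich; see~\cite{Mat}]\label{thm:dprm}
For every recursively enumerable set $A\subset\Z^l$ there is a polynomial $P$ with integer coefficients such that $a\in A$ if and only if $P(a,\cdot)$ has an integer root.
\end{theorem}

\section{Controllability on arbitrarily short horizons}\label{s:short}

\subsection{A nonlinear Kalman condition}
Define
\begin{equation}\label{eq:chain}
V_0=\Ran B,\qquad K_j=\overline{\operatorname{conv}}\big(N(V_j)+V_j\big),\qquad V_{j+1}=\lin K_j.
\end{equation}
Then $V_j\subset V_{j+1}$, and the chain is constant after the first equality, so $V_{d+1}=V_d$. If $N(x)=Ax$, then $V_j=\Ran(B,AB,\dots,A^jB)$. The following theorem is proved in Appendix~\ref{app:kalman}.

\begin{theorem}\label{thm:kalman}
Under Assumption~\ref{ass}, system~\eqref{eq:sys} is completely controllable on $[0,T]$ for every $T>0$ if and only if $V_d=\R^d$. If $V_d\ne\R^d$, there are $\ell\ne0$ and $T_0>0$ such that $\langle\ell,\cdot\rangle$ is bounded below on $\cR(T,x^0)$ for every $x^0$ and every $T\le T_0$.
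\end{theorem}

\begin{corollary}\label{cor:kalman}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item Adding a bounded Lipschitz field to $N$ does not change whether $T_*=0$.
\item If $N(x)+N(-x)$ is bounded, then $T_*=0$ when $V_d=\R^d$, and $T_*=\infty$ otherwise.
\item An algorithm decides whether $T_*=0$ when $B$ is rational and $N$ is continuous and given by finitely many rational affine maps on rational polyhedra. The same holds for~\eqref{eq:hop} with $\lambda,W$ rational and $\sigma$ rectifying.
\end{enumerate}
\end{corollary}

\begin{proof}
A bounded perturbation moves $K_j$ by a finite Hausdorff distance, so by induction it does not change the chain. This gives item~1.

Let $\Pi$ be the orthogonal projection onto $V_d^\perp$. The closed convex set $K=\Pi K_d=K_d\cap V_d^\perp$ has $\lin K=\{0\}$. In item~2 it is at finite distance from $-K$. Hence $\rec K=\{0\}$ and $K$ is bounded. Since $\Pi N(x-\Pi x)\in K$, every solution satisfies $|\Pi\dot x|\le C+\Lambda_1|\Pi x|$. Thus $\Pi\cR(T,x^0)$ is bounded for every $T$, which proves item~2.

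In item~3, $N(V_j)+V_j$ is a finite union of rational polyhedra. The cone $\rec K_j$ is the sum of their recession cones~\cite[Section~19]{Rock}. So a rational basis of $V_{j+1}$ can be computed from one of $V_j$. Item~1 reduces a rectifying activation to ReLU.
\end{proof}

\subsection{Hopfield-type dynamics}
If $\sigma$ is bounded, the chain of $N(x)=-Dx+W\sigma(x)$ is that of $-Dx$, and item~2 applies. Complete controllability on any one interval is then equivalent to Kalman's condition for $(D,B)$, whatever $W$ is. This recovers the sufficient condition of~\cite{Lukes} for such networks and the failure of controllability in the planar example of~\cite{TC}. For rectifying activations the weights matter.

\begin{example}\label{ex:random}
In~\eqref{eq:hop}, let $\sigma$ be rectifying, let $1\le k<d$, and let $W$ have independent standard Gaussian entries. Then
\begin{equation}\label{eq:wendel}
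\mathbb P(T_*=0)=2^{-(k-1)}\sum_{j\ge d-k}\binom{k-1}{j}.
\end{equation}
As $d\to\infty$ with $k/d\to\alpha$, this tends to $0$ if $\alpha<2/3$ and to $1$ if $\alpha>2/3$.

To see~\eqref{eq:wendel}, take $\sigma(s)=s_+$. Modulo $V_0$, the set $K_0$ is the convex cone generated by $k$ independent Gaussian vectors in $\R^{d-k}$. If this cone contains a line, the generators have a nontrivial nonnegative linear relation. Almost surely the vectors involved in such a relation span $\R^{d-k}$, and the cone is then the whole space. So either $V_1=\R^d$ or $V_1=V_0$. The second case occurs when the vectors lie in a half-space, which has probability $2^{-(k-1)}\sum_{j<d-k}\binom{k-1}{j}$ by Wendel's theorem~\cite{Wendel}.
\end{example}

\section{Controllability on a prescribed horizon}\label{s:fixed}

\subsection{Realization of critical times and consequences}
For a Turing machine $\sM$, set
\[
\tau_\sM=\max\big\{1,\ \inf\{s\in\Q:\ \sM\text{ prints }s\}\big\}\in[1,\infty].
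\]
The main result is the following; it is proved in Section~\ref{ss:construction}.

\begin{theorem}\label{thm:main}
There are integers $d>k\ge1$, a constant $C_0$, and an algorithm that computes from each machine $\sM$ a matrix $W_\sM\in\Q^{d\times d}$ with $\|W_\sM\|\le C_0$ and the following property. Let $\sigma$ be rectifying, $\lambda\in\R$ and $0<T<\infty$, and consider~\eqref{eq:hop} with $W=W_\sM$.
\begin{enumerate}
\item If $T>\tau_\sM$, every $x^0$ can be steered to every $x^1$ on $[0,T]$ by a smooth control with $\|u\|_\infty\le C(1+|x^0|+|x^1|)$, where $C=C(\sM,\sigma,\lambda,T)$.
\item If $T\le\tau_\sM$, the last coordinate of every solution satisfies $x_d(T)\ge-C'(1+|x^0|)$, where $C'=C'(\sigma,\lambda,T)$.
\end{enumerate}
In particular, $T_*=\tau_\sM$.
\end{theorem}

In the next two corollaries, $d$ and $k$ are those of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:rice}
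Fix a rectifying activation $\sigma$ and $\lambda\in\R$ in~\eqref{eq:hop}.
\begin{enumerate}
\item Every upper semicomputable $\tau\in(0,\infty]$ is the critical time for some $W\in\Q^{d\times d}$. For some $W\in\Z^{d\times d}$, the critical time is finite and uncomputable.
\item Suppose that $A\subset[0,\infty]$ contains one positive upper semicomputable number and omits another. Then no algorithm decides, from $W\in\Q^{d\times d}$, whether $T_*\in A$.
\item For each $T>0$, no algorithm decides, from $W\in\Q^{d\times d}$, whether the network is completely controllable on $[0,T]$. This remains true under the promise that $\|W\|\le C_T$ and that either $T_*<T$ or $T_*=\infty$, where $C_T$ depends only on $T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $n_0\ge1$ be an integer. A change of time turns the network with data $(\lambda,n_0W_\sM)$ into the one with data $(\lambda/n_0,W_\sM)$. So the former has critical time $\tau_\sM/n_0$. For item~1, choose $n_0$ with $n_0\tau\ge1$ and $\sM$ with $\tau_\sM=n_0\tau$. To get integer weights, choose $\tau_\sM$ finite and uncomputable, and let $n_0$ clear the denominators of $W_\sM$.

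Now let $0<\tau_1<\tau_2$ be upper semicomputable, with $n_0\tau_1\ge1$. Given a machine $\sM_0$, let $\sM$ print a list with infimum $n_0\tau_2$ while it simulates $\sM_0$. If $\sM_0$ halts, let $\sM$ also print a list with infimum $n_0\tau_1$. The critical time for $n_0W_\sM$ is $\tau_1$ if $\sM_0$ halts, and $\tau_2$ otherwise. This proves item~2. For item~3, take $\tau_1<T$ rational and $\tau_2=\infty$.
\end{proof}

\begin{remark}
The bound $C_T$ does not depend on $\lambda$. If $\lambda>C_T\Lip(\sigma)$, all networks in item~3 are \emph{contracting}: two solutions with the same input approach each other exponentially.
\end{remark}

\begin{corollary}\label{cor:energy}
Let $\sigma$ be ReLU or softplus, and let $\lambda=1$. There is a target $x^1\in\Z^d$ for which no computable function $F:\Q^{d\times d}\to\N$ has the following property: whenever~\eqref{eq:hop} is completely controllable on $[0,2]$, some control with $\|u\|_{L^2}\le F(W)$ steers $0$ to $x^1$ on that interval.
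\end{corollary}

\begin{proof}
Take $C'$ in Theorem~\ref{thm:main} to be an integer and set $x^1=(0,\dots,0,-C'-1)$. Suppose that $F$ exists, and let $\tau_\sM\in\{1,\infty\}$. If $\|u\|_{L^2}\le F(W_\sM)$, averaging $u$ on intervals of length $t$ changes its primitive by at most $2F(W_\sM)\sqrt t$, and the averages are bounded by $F(W_\sM)/\sqrt t$. After rounding, \eqref{eq:gr1} lets us compute a finite list of rational step controls whose endpoints come within $1/3$ of the endpoint of every such $u$. If $\tau_\sM=1$, some endpoint from the list is within $1/3$ of $x^1$. If $\tau_\sM=\infty$, all of them are at distance at least $1$. Numerical integration separates the two cases and so solves the halting problem, a contradiction.
\end{proof}

\begin{remark}
A fixed point of the synthesis of~\cite{TC} whose final-time Gramian is at least $C^{-1}\idty$ has energy at most $C|x^1-\bar x|^2$, where $\bar x$ is the uncontrolled endpoint. So no computable choice of the coercivity constant $C$ makes that synthesis succeed on all completely controllable softplus networks.
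\end{remark}

One input suffices if the network is replaced by a Lur'e system. The proof is in Appendix~\ref{app:lure}.

\begin{corollary}\label{cor:lure}
From $\sM$ one can compute rational matrices $A,W,H$ and a rational vector $b$, of fixed sizes and with uniformly bounded entries, such that for every rectifying $\sigma$ the single-input system $\dot x=Ax+W\sigma(Hx)+bu$ is completely controllable on $[0,T]$ if and only if $T>\tau_\sM$.
\end{corollary}

\subsection{Construction of the network}\label{ss:construction}
Fix $\sM$ and put
\[
\tau=\tau_\sM,\qquad \kappa=1-e^{-\tau}\in(0,1].
\]
We call a finite collection of data \emph{uniform} if it is computed from $\sM$, its dimensions, degrees and numbers of terms do not depend on $\sM$, and its coefficients are rational and bounded independently of $\sM$.

The last neuron will record a cost. Every other neuron can be moved at will, provided that the cost is paid. Complete controllability then depends on whether some closed trajectory makes a profit. The only source of income is an asset that decays at rate one, so that a unit of it earns $1-e^{-T}$ in time $T$. We arrange that the asset can be bought at unit prices arbitrarily close to $\kappa$, and never below $\kappa$. A profit is then possible exactly when $T>\tau$.

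The first step sets the price. In the next lemma a point $X$ moves in the direction $\bd_j$ at cost rate $c_j(X)$, and can buy $\beta(X)$ units for $c_0(X)$. A polygonal path is \emph{free} if on each edge there is $j\ge1$ with $\dot X=\bd_j$ and $c_j(X)=0$. The proof is in Appendix~\ref{app:price}.

\begin{lemma}\label{lem:price}
There are uniform vectors $\bd_1,\dots,\bd_J$ and uniform nonnegative polynomials $\beta,c_0,\dots,c_J$, where the coefficients of $\beta$ and $c_0$ lie in $[-1,1]$, with the following properties.
\begin{enumerate}
\item There is a function $f\ge0$ with $f(0)=0$ such that, for all $X$, $t\ge0$ and $j\ge1$,
\begin{align}
\kappa\beta(X)&\le c_0(X)+f(X),\label{eq:price}\\
f(X+t\bd_j)&\le e^tf(X)+\int_0^te^{t-s}c_j(X+s\bd_j)\,ds.\label{eq:move}
\end{align}
\item For every $\kappa'>\kappa$ there are free paths of arbitrarily short duration that go from $0$ to a point $X^*$ with $0<c_0(X^*)<\kappa'\beta(X^*)$ and then return to $0$.
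\end{enumerate}
\end{lemma}

The second step replaces the polynomials by a piecewise linear Lagrangian. Passing to monomials makes them linear, but the constant monomial becomes a state variable. This variable must be created and removed at no cost, and changing it in between must bring no gain. Appendix~\ref{app:lagr} achieves both and proves the following.

\begin{proposition}\label{pro:lagr}
There is a uniform function $\cL(\xi,v)=\min_j\cL_j(\xi,v)$, where each $\cL_j$ is a linear form plus a sum of positive parts of linear forms, such that $|\cL(\xi,v)-\cL(\xi,\bar v)|\le|v-\bar v|_1$ and the following hold for $0<T<\infty$.
\begin{enumerate}
\item If $T\le\tau$, there is a locally Lipschitz function $\cS$ with $0\le\cS(t,\xi)\le|\xi|_1$ such that, along every absolutely continuous path,
\[
\frac{d}{dt}\cS(t,\xi(t))\le\cL(\xi(t),\dot\xi(t))\qquad\text{for a.e. }t\in[0,T].
\]
\item If $T>\tau$, there is a smooth path $\xi$ with compact support in $(0,T)$ such that the solution of $\dot p=p_-+\cL(\xi,\dot\xi)$, $p(0)=0$, satisfies $p(T)<0$.
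\end{enumerate}
\end{proposition}

The third step, carried out in Appendix~\ref{app:net}, gives a ReLU network with nonnegative input $h$ and disturbance $\varrho$.

\begin{proposition}\label{pro:net}
There are uniform matrices $W_0,\Gamma$ such that the system
\begin{equation}\label{eq:red}
\dot\zeta=-\zeta+W_0\zeta_++\Gamma h(t)+\varrho(t),\qquad h(t)\in\R^k_+,
\end{equation}
whose last coordinate we denote by $p$, has the following properties for $0<T<\infty$.
\begin{enumerate}
\item If $T\le\tau$, every solution satisfies $p(T)\ge-C(|\zeta(0)|+\|\varrho\|_{L^1})$, with $C$ independent of $\sM$ and $h$.
\item If $T>\tau$, there are finitely many $h_i\in C_c^\infty((0,T);\R^k_+)$ and continuous homogeneous functions $\mu_i\ge0$ on the state space such that, for every $\theta$, the solution with $\zeta(0)=0$, $\varrho=0$ and $h=h_\theta:=\sum_i\mu_i(\theta)h_i$ satisfies $|\zeta(T)-\theta|\le|\theta|/4$.
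\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $x=(\phi,\zeta)$ with $\phi\in\R^k$, and set
\[
W_\sM=\begin{pmatrix}0&0\\ \Gamma&W_0\end{pmatrix}.
\]
For a solution of~\eqref{eq:hop}, put $(\tilde\phi,\tilde\zeta)=e^{(\lambda-1)t}(\phi,\zeta)$. The positive part is homogeneous and $\sigma$ is rectifying. Hence $\tilde\zeta$ solves~\eqref{eq:red} with $h=\tilde\phi_+$ and with a disturbance bounded in terms of $\sigma,\lambda,T$ only. Item~2 of the theorem follows from item~1 of Proposition~\ref{pro:net}.

Let $T>\tau$ and $x^i=(\phi^i,\zeta^i)$ for $i=0,1$. The path
\[
\phi_\theta(t)=e^{(1-\lambda)t}h_\theta(t)+(1-t/T)\phi^0+(t/T)\phi^1
\]
joins $\phi^0$ to $\phi^1$ and is produced by the smooth control $u_\theta=\dot\phi_\theta+\lambda\phi_\theta$. The corresponding $\tilde\zeta_\theta$ solves~\eqref{eq:red} with $h=h_\theta$ and $|\varrho|\le C(1+|x^0|+|x^1|)$, uniformly in $\theta$. By~\eqref{eq:gr1},
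\begin{equation}\label{eq:half}
|\tilde\zeta_\theta(T)-\theta|\le\tfrac12|\theta|+C(1+|x^0|+|x^1|).
\end{equation}
So the continuous map $\theta\mapsto\theta-\tilde\zeta_\theta(T)+e^{(\lambda-1)T}\zeta^1$ preserves a closed ball of radius $C(1+|x^0|+|x^1|)$. By Brouwer's theorem it has a fixed point $\theta$ there. The control $u_\theta$ steers $x^0$ to $x^1$ and obeys the stated bound.
\end{proof}

\section{Conclusion}\label{s:conclusion}
For autonomous Lipschitz drifts and constant input matrices, the chain~\eqref{eq:chain} characterizes controllability on all horizons. When the drift is odd up to a bounded term, it also characterizes controllability on any single horizon. For networks with rectifying activations, by contrast, the critical time takes every positive upper semicomputable value. Any effective criterion on a prescribed interval, based on Gramians or otherwise, must therefore miss some cases or restrict the class of systems.

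We have not shown that the critical time of every rational ReLU network is upper semicomputable. The dimension in Theorem~\ref{thm:main} is very large, and we do not know the smallest possible one. Theorem~\ref{thm:kalman} does not cover time-dependent drifts or state-dependent input matrices. It would also be interesting to know when the random networks of Example~\ref{ex:random} have a finite critical time below the threshold $2/3$.

\appendix
\section{Proofs of the results of Sections~\ref{s:short} and~\ref{s:fixed}}\label{app}

\subsection{Proof of Theorem~\ref{thm:kalman}}\label{app:kalman}

\paragraph{Step 1: the obstruction.}
Suppose that $V_d\ne\R^d$. Let $\Pi$ be the orthogonal projection onto $V_d^\perp$ and let $K=\Pi K_d=K_d\cap V_d^\perp$. The closed convex cone $\rec K$ contains no line. So there is a nonzero $\ell\in V_d^\perp$ with $\langle\ell,w\rangle\ge2|w|$ on $\rec K$. For some $C$,
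\begin{equation}\label{eq:coercive}
\langle\ell,w\rangle\ge|w|-C\qquad\forall w\in K.
\end{equation}
Otherwise there would be $w_n\in K$ with $|w_n|\to\infty$ and $\langle\ell,w_n\rangle\le|w_n|$, and a limit point of $w_n/|w_n|$ would contradict the choice of $\ell$.

For a solution $x$, put $z=\Pi x$. Then $\dot z=\Pi N(x)$ is within $\Lambda_1|z|$ of the point $\Pi N(x-z)\in K$. With $T_0^{-1}=\Lambda_1(1+|\ell|)$, \eqref{eq:coercive} gives $\langle\ell,\dot z\rangle\ge|\dot z|-C-|z|/T_0$. We integrate and use $|z(t)|\le|z(0)|+\int_0^T|\dot z|$. For $T\le T_0$ this yields
\[
\langle\ell,x(T)-x^0\rangle\ge-CT-|z(0)|.
\]

\paragraph{Step 2: fast sets.}
Let $\Phi^u(x)$ be the endpoint reached from $x$ with a control $u$. Call a compact set $\cZ\subset\R^d$ \emph{fast} if for all $\varepsilon,\rho>0$ there are $t\in(0,\varepsilon]$ and bounded controls $u_w$ on $[0,t]$, continuous in $L^1$ with respect to $w\in\cZ$, such that
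\[
|\Phi^{u_w}(x)-x-w|\le\varepsilon\qquad\text{for }w\in\cZ,\ |x|\le\rho.
\]
By~\eqref{eq:gr2}, it is enough to check this at $x=0$ for every $\varepsilon$. A subspace is fast if its compact subsets are. The constant controls $u_w=B^\dagger w/t$, with $B^\dagger$ the pseudoinverse, show that $V_0$ is fast.

A subspace is fast as soon as all its segments $[0,w]$ are. Indeed, choose a basis $(w_i)$ in which the points of a given compact set have coordinates $|s_i|\le1$. Then concatenate the controls for the vectors $(s_i)_+w_i$ and $(s_i)_-(-w_i)$. The intermediate states stay bounded, and the errors and durations add.

\paragraph{Step 3: if $V_j$ is fast, so is $V_{j+1}$.}
Let $w\in V_{j+1}\setminus\{0\}$ and $0<\delta\le1$. Since $N(0)+w/\delta\in K_j$, there are $v_0,\dots,v_n\in V_j$ and convex weights $\mu_1,\dots,\mu_n$ such that the field
\[
\bar N(x)=v_0+\sum_{i=1}^n\mu_iN(x+v_i)
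\]
satisfies $|\bar N(0)-w/\delta|\le|N(0)|+1$. This field is $\Lambda_1$-Lipschitz. By Gronwall's lemma, for $s\in[0,1]$ its flow from $0$ at time $s\delta$ is within $C\delta$ of $sw$, where $C$ depends only on $\Lambda_1$, $|N(0)|$ and $|w|$.

Put $h=s\delta/m$ and consider the following cycle. First translate by $hv_0$. Then, for each $i$, translate by $v_i$, follow the uncontrolled flow for time $\mu_ih$, and translate by $-v_i$. The cycle maps $x$ to $x+h\bar N(x)+O(h^2)$, uniformly on bounded sets. As in Euler's method, $m$ cycles converge to the flow of $\bar N$ as $m\to\infty$, uniformly in $s$. Fix $m$ so that the error is at most $\delta$.

There are now finitely many translations, by vectors in a compact subset of $V_j$. Replace them by controls from the definition of a fast set, with total duration at most $\delta$ and total effect on the endpoint at most $\delta$. Finish with the uncontrolled flow for time $(1-s)\delta$. The resulting control is continuous in $L^1$ with respect to $s$. Its duration is independent of $s$ and at most $2\delta$, and it steers $0$ to within $C\delta$ of $sw$. So $[0,w]$ is fast.

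\paragraph{Step 4: exact steering.}
If $V_d=\R^d$, then $\R^d$ is fast. Fix $T,x^0,x^1$, and let $\rho$ bound the uncontrolled trajectory from $x^0$ on $[0,T]$. Take $\varepsilon=\min(1,T)$, and let $\cZ$ be the closed ball of radius $|x^1|+\rho+1$ about $0$. Let $t$ and $u_w$ be as in Step~2, and let $\bar x$ be the uncontrolled state at time $T-t$. The continuous map $w\mapsto w+x^1-\Phi^{u_w}(\bar x)$ preserves $\cZ$. At a fixed point, $\Phi^{u_w}(\bar x)=x^1$.\qed

\subsection{Proof of Lemma~\ref{lem:price}}\label{app:price}

\paragraph{Step 1: the data.}
For integers $i,j$, one has $j^2>\kappa i^2$ if and only if $j^2>i^2$ or $j^2>(1-e^{-\max(1,s)})i^2$ for some $s$ printed by $\sM$. So the set of such triples $(\sM,i,j)$ is recursively enumerable. Theorem~\ref{thm:dprm} gives one integer polynomial $P(\sM,\nu_1,\dots,\nu_n)$, of degree $\delta\ge1$, such that
\begin{equation}\label{eq:roots}
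(\nu_1,\nu_2)\in\Z^2\text{ extends to an integer root of }P(\sM,\cdot)
\quad\Longleftrightarrow\quad\nu_2^2>\kappa\nu_1^2.
\end{equation}

Write $X=(\varepsilon,a,b,r)\in\R\times(\R^n)^3$. The pairs $(\bd_j,c_j)$, $j\ge1$, are the following, where $1\le i\le n$ and both signs are included:
\[
\begin{array}{c|c}
\text{direction}&\text{cost}\\ \hline
\pm\partial_\varepsilon&\sum_{l=1}^n(\varepsilon^2+b_l^2)(a_l^2+r_l^2)\\
\pm(\partial_{a_i}+\partial_{r_i})&\varepsilon^2b_i^2\\
\pm\partial_{b_i}&\varepsilon^2(\varepsilon-a_i)^2\\
\pm\partial_{a_i}&\varepsilon^2(\varepsilon-b_i)^2\\
\pm\partial_{b_i}&\varepsilon^2a_i^2
\end{array}
\]
Let $Q(\varepsilon,r)=\varepsilon^\delta P(\sM,r/\varepsilon)$, which is a polynomial. Compute an integer $C_P\ge1$ that bounds $|\nabla_rQ|$ on $\{|\varepsilon|\le1,\ |r|_\infty\le2\}$. Set $G=\sum_i\varepsilon^2a_i^2(\varepsilon-b_i)^2$ and
\begin{align*}
\beta&=\gamma\,\varepsilon^{2\delta+4}r_1^2,\\
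c_0&=\gamma\Big[\varepsilon^{2\delta+4}\big(r_2^2+r_1^2(\varepsilon^2+|r|^2)\big)+2\varepsilon^4Q^2+20C_P^2G\Big].
\end{align*}
Here $\gamma>0$ is a rational number so small that $\gamma C_P^2\le10^{-4}$ and that the coefficients of $\beta$ and $c_0$ lie in $[-1,1]$. These data are uniform.

\paragraph{Step 2: proof of~\eqref{eq:move}.}
Let $\mathbf e(s)=\exp(2\pi\mathrm is)$. For $\varepsilon\ne0$ put
\[
U_i=\varepsilon^2(\varepsilon-b_i)\Big[\mathbf e\Big(\frac{r_i-a_i}{\varepsilon}\Big)-1\Big]
+\varepsilon^2b_i\Big[\mathbf e\Big(\frac{r_i}{\varepsilon}\Big)-1\Big].
\]
Extend $U_i$ continuously by $0$ to $\varepsilon=0$, and set $f=10^{-4}\sum_i|U_i|^2$. We use
\[
4\operatorname{dist}(s,\Z)\le|\mathbf e(s)-1|\le2\pi\operatorname{dist}(s,\Z).
\]
For $\varepsilon\ne0$, differentiation gives
\begin{align*}
|(\partial_{a_i}+\partial_{r_i})U_i|&=2\pi|\varepsilon b_i|,\\
|\partial_{a_i}U_i|&=2\pi|\varepsilon(\varepsilon-b_i)|,\\
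|\partial_{b_i}U_i|&\le2\pi|\varepsilon|\min(|a_i|,|\varepsilon-a_i|),\\
|\partial_\varepsilon U_i|&\le6\pi\big(|\varepsilon-b_i||r_i-a_i|+|b_ir_i|\big)+2\pi|\varepsilon||r_i-a_i|\\
&\le14\pi(|\varepsilon|+|b_i|)(|a_i|+|r_i|).
\end{align*}
Since $\partial|U_i|^2\le|U_i|^2+|\partial U_i|^2$ and $4(14\pi)^2<10^4$, we get $\partial_{\bd_j}f\le f+c_j$ where $\varepsilon\ne0$. On a line $X+t\bd_j$, either $\varepsilon$ vanishes at most once, and we integrate this inequality, or $\varepsilon\equiv0$, and then $f\equiv0$. In both cases~\eqref{eq:move} holds.

\paragraph{Step 3: proof of~\eqref{eq:price}.}
If $\varepsilon=0$ or $\varepsilon^2+|r|^2\ge1$, then $\beta\le c_0$. Otherwise let $\varepsilon\nu$ be a point of $\varepsilon\Z^n$ nearest to $r$, and put $\rho=|r-\varepsilon\nu|$. From
\[
\big|U_i-\varepsilon^3\big(\mathbf e(r_i/\varepsilon)-1\big)\big|\le2\pi|\varepsilon a_i(\varepsilon-b_i)|
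\]
we get $4\varepsilon^2|r_i-\varepsilon\nu_i|\le|U_i|+2\pi|\varepsilon a_i(\varepsilon-b_i)|$. Squaring and summing,
\begin{equation}\label{eq:rho}
\varepsilon^4\rho^2\le\tfrac18\sum_i|U_i|^2+5G.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\varepsilon^{2\delta}\big(\kappa r_1^2-r_2^2-\varepsilon^2r_1^2\big)\le2Q^2+4C_P^2\rho^2.
\end{equation}
If $\nu$ is not a root of $P(\sM,\cdot)$, then $|\varepsilon|^\delta\le|Q(\varepsilon,\varepsilon\nu)|\le|Q(\varepsilon,r)|+C_P\rho$. This gives~\eqref{eq:claim} because $\kappa r_1^2\le1$. If $\nu$ is a root, \eqref{eq:roots} gives $|r_2|\ge\sqrt\kappa|r_1|-2\rho$. Hence
\[
\kappa r_1^2-r_2^2\le4\rho|r_1|\le\varepsilon^2r_1^2+4\rho^2/\varepsilon^2,
\]
and~\eqref{eq:claim} follows because $\delta\ge1$. Multiplying~\eqref{eq:claim} by $\gamma\varepsilon^4$ and using~\eqref{eq:rho}, we obtain $\kappa\beta-c_0\le\frac12\gamma C_P^2\sum_i|U_i|^2\le f$.

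\paragraph{Step 4: free paths.}
By~\eqref{eq:roots} there is an integer root $\nu$ with $\kappa\nu_1^2<\nu_2^2<\kappa'\nu_1^2$. Starting from $X=0$, raise $\varepsilon$ to a small positive value, which is free. Next move $(a_i,b_i)$ around the square
\[
(0,0)\to(\varepsilon,0)\to(\varepsilon,\varepsilon)\to(0,\varepsilon)\to(0,0),
\]
using the last four rows of the table in order. This path is free, takes time $4\varepsilon$, and adds $\varepsilon$ to $r_i$. The reversed path subtracts $\varepsilon$. So we reach $X^*=(\varepsilon,0,0,\varepsilon\nu)$ in time $\varepsilon(1+4|\nu|_1)$, and we can retrace the path to $0$. At $X^*$ one has $Q=G=0$, $\beta>0$ and
\[
c_0/\beta=\nu_2^2/\nu_1^2+\varepsilon^2(1+|\nu|^2).
\]
This lies in $(0,\kappa')$ for all small $\varepsilon$.\qed

\subsection{Proof of Proposition~\ref{pro:lagr}}\label{app:lagr}
For a Lipschitz function $S$, write $S^+(\xi;h)=\limsup_{t\downarrow0}(S(\xi+th)-S(\xi))/t$. Along an absolutely continuous path, $\frac d{dt}S(\xi)=S^+(\xi;\dot\xi)$ almost everywhere.

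\paragraph{Step 1: passing to monomials.}
Let $Y(X)$ be the vector of all monomials in $X$ up to the largest degree of $\beta,c_0,\dots,c_J$. Write points of the ambient space as $Y=(m,y)$, where $m$ is the coordinate of the constant monomial. Thus $Y(0)=(1,0)$. There are linear forms $\hat\beta,\hat c_j$ and integer matrices $A_j$, with zero first row, such that
\[
\beta(X)=\hat\beta(Y(X)),\qquad c_j(X)=\hat c_j(Y(X)),\qquad Y(X+t\bd_j)=e^{tA_j}Y(X).
\]
Put $\Lambda=2+\max_{j\ge1}(\|A_j\|_1+|\hat c_j|_\infty)$ and
\[
E(Y)=\inf\Big\{\sum_i\mu_if(X_i)+\Big|Y-\sum_i\mu_iY(X_i)\Big|_1\Big\},
\]
where the infimum is over finite families with $\mu_i\ge0$. The function $E$ is convex, homogeneous and $1$-Lipschitz for $|\cdot|_1$, and $0\le E(Y)\le|Y|_1$. It is nonincreasing in $m$, because the point $X=0$ can be added to any family at no cost.

Fix a family and put $\bar Y=\sum\mu_iY(X_i)$, $\varphi=\sum\mu_if(X_i)$ and $\rho=|Y-\bar Y|_1$. Moving every $X_i$ by $t\bd_j$ and using~\eqref{eq:move}, we get
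\begin{align*}
E(e^{tA_j}Y)&\le e^t\varphi+\int_0^te^{t-s}\hat c_j(e^{sA_j}\bar Y)\,ds+e^{t\|A_j\|_1}\rho\\
&\le e^{\Lambda t}(\varphi+\rho)+\int_0^te^{t-s}\hat c_j(e^{sA_j}Y)\,ds.
\end{align*}
Since $\beta\ge0$, \eqref{eq:price} also gives $\kappa\hat\beta(Y)_+\le\kappa\hat\beta(\bar Y)+\rho\le\hat c_0(Y)+\varphi+2\rho$. We take the infimum over families and then let $t\downarrow0$. The result is
\begin{equation}\label{eq:E}
E^+(Y;A_jY)\le\Lambda E(Y)+\hat c_j(Y),\qquad
\kappa\hat\beta(Y)_+\le\hat c_0(Y)+2E(Y).
\end{equation}

\paragraph{Step 2: a storage function that allows $m$ to be removed.}
Add a scalar variable $q$ and write $\xi'=(m,q,y)$. Let $\chi=1-|q|/m$ on $\{m>|q|\}$ and $\chi=0$ elsewhere. Define
\[
S(\xi')=\chi E(m,y)+(1-\chi)E(0,y)=E(0,y)-\chi\Delta,\qquad \Delta=E(0,y)-E(m,y).
\]
This function is continuous, nonnegative and homogeneous. For $m>0$, the function $\Delta$ is concave and nondecreasing in $m$, so
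\begin{equation}\label{eq:Delta}
0\le\Delta\le\min(m,|y|_1),\qquad 0\le\partial_m\Delta\le\Delta/m,
\end{equation}
for both one-sided derivatives. On $\{m>|q|\}$ it follows that $0\le\partial_m(\chi\Delta)\le|q|/m+\chi=1$ and $|\partial_q(\chi\Delta)|\le1$. In the variable $y$, $S$ is a convex combination of $1$-Lipschitz functions. Hence
\begin{equation}\label{eq:gauge}
S(\xi'+h)-S(\xi')\le[h]:=(h_m)_-+|h_q|+|h_y|_1.
\end{equation}

A \emph{mode} consists of a linear vector field $F$, a purchase rate $\mathsf b$ and a cost $\mathsf c$. We use the following modes:
\[
\begin{array}{l|c|c|c}
&\text{field }F&\mathsf b&\mathsf c\\ \hline
\text{move }j\ge1&\dot Y=A_jY,\ \dot q=0&0&\hat c_j(Y)+\Lambda(m_-+|q|)\\
\text{purchase}&0&\hat\beta(Y)&\hat c_0(Y)+2m_-\\
\text{reset}&(\dot m,\dot q,\dot y)=(-4q,4m,0)&0&12|y|_1\\
\text{rest}&0&0&0
\end{array}
\]
We claim that every mode satisfies
\begin{equation}\label{eq:mode}
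S^+(\xi';F\xi')+\kappa\,\mathsf b_+\le\Lambda S+\mathsf c.
\end{equation}

This is clear at rest. For the purchase, use~\eqref{eq:E} and $E(m,y)\le S+m_-$.

During a move, $m$, $q$ and $\chi$ are constant. Applying~\eqref{eq:E} at $(0,y)$ gives
\[
E^+\big((0,y);A_jY\big)\le\Lambda E(0,y)+\hat c_j(Y)+\Lambda|m|.
\]
Combine this with~\eqref{eq:E} at $Y$, with weights $1-\chi$ and $\chi$. Since $(1-\chi)|m|\le m_-+|q|$, we get~\eqref{eq:mode}.

During a reset, $y$ is constant, so $S$ can change only in the sector $m>|q|$. There $|\dot\chi|\le4(m^2+q^2)/m^2\le8$, and $|\dot\Delta|\le4|q|\Delta/m\le4\Delta$ by~\eqref{eq:Delta}. So $S$ is $12|y|_1$-Lipschitz in time along the reset flow. This proves the claim.

\paragraph{Step 3: the Lagrangian and item 1.}
Add a scalar variable $g$, the amount of the asset held. For $\xi=(\xi',g)$ and $v=(v',v_g)$, set
\begin{equation}\label{eq:L}
\cL(\xi,v)=\min_{\text{modes}}\Big\{\mathsf c-g+[\,v'+\Lambda\xi'-F\xi'\,]+(v_g+g-\mathsf b)_+\Big\}.
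\end{equation}
This function is uniform, has the required form, and is $1$-Lipschitz in $v$.

Let $T\le\tau$. Put $s(t)=1-e^{t-T}\in[0,\kappa]$ and $\cS(t,\xi)=S(\xi')+s(t)g_+$. Then $0\le\cS\le|\xi|_1$. By homogeneity, $S^+(\xi';h-\Lambda\xi')=S^+(\xi';h)-\Lambda S(\xi')$. So \eqref{eq:gauge} and~\eqref{eq:mode} give, almost everywhere and for every mode,
\[
\frac d{dt}S(\xi')\le\mathsf c-\kappa\,\mathsf b_++[\,\dot\xi'+\Lambda\xi'-F\xi'\,].
\]
Moreover $\dot s=s-1$ and $\frac d{dt}g_+\le-g_++(\dot g+g)_+$. Therefore
\[
\frac d{dt}(sg_+)\le-g_++\kappa(\dot g+g)_+\le-g+\kappa\,\mathsf b_++(\dot g+g-\mathsf b)_+.
\]
Adding the two inequalities and minimizing over modes proves item~1.

\paragraph{Step 4: item 2.}
Let $\tau<T'<T$, and take a free path from Lemma~\ref{lem:price} with $\kappa'=1-e^{-T'}$. We describe a Lipschitz path $\xi$ through $\bar\xi=(\bar m,\bar q,\bar y)=e^{\Lambda t}\xi'$ and $g$. It starts at $0$ shortly after time $0$. In stages (a)--(e), $g$ solves $\dot g=-g+\mathsf b$ for the current mode.
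\begin{enumerate}
\item[(a)] At rest, increase $\bar m$ from $0$ to $1$.
\item[(b)] Let $(\bar m,\bar y)=Y(X(t))$ follow the free path to $X^*$, using the moves. Stay there briefly in purchase mode, and then follow the free path back to $X=0$.
\item[(c)] Reset for time $\pi/4$. This takes $\bar\xi$ from $(1,0,0)$ to $(-1,0,0)$.
\item[(d)] At rest, increase $\bar m$ from $-1$ to $0$.
\item[(e)] Rest until time $T'$ has passed since the end of the purchase.
\item[(f)] At rest, decrease $e^tg$ to $0$. The path then stays at $0$.
\end{enumerate}
Stages (a), (b), (d) and (f) can be made arbitrarily short, and $\pi/4<1<T'<T$. So the stages fit, and $\xi$ has compact support in $(0,T)$.

The last two terms in~\eqref{eq:L} vanish for the indicated modes, and $\mathsf c=0$ except during the purchase. Hence $\cL(\xi,\dot\xi)\le\Xi$, where $\Xi=mc_0(X^*)-g$ during the purchase and $\Xi=-g$ at other times. Let $\mu>0$ be the integral of $m$ over the purchase. Every unit bought is held for time at least $T'$, so
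\[
\int_0^T\Xi\,dt\le\mu\,c_0(X^*)-\mu\,\beta(X^*)(1-e^{-T'})<0.
\]
Since $c_0(X^*)>0$, a short enough purchase makes $\Xi\ge0$ up to its end. Afterwards $\Xi\le0$.

Let $\dot{\bar p}=\bar p_-+\Xi$ with $\bar p(0)=0$. If $\bar p$ were nonnegative throughout, then $\bar p(T)=\int_0^T\Xi<0$, which is absurd. So $\bar p$ becomes negative, necessarily after the purchase. From then on $\dot{\bar p}\le-\bar p$, and $\bar p$ stays negative. By comparison, $p(T)\le\bar p(T)<0$. Finally, $\cL$ is Lipschitz and mollifications of $\xi$ converge in $W^{1,1}$. By~\eqref{eq:gr1}, the inequality $p(T)<0$ persists for a smooth path.\qed

\subsection{Proof of Proposition~\ref{pro:net}}\label{app:net}

\paragraph{Step 1: one layer of rectifiers.}
We have $\cL=\sum_j\cL_j-\max_j\sum_{i\ne j}\cL_i$. Expanding the positive parts writes the last maximum as $\max(l_1,\dots,l_I)$, with uniform linear forms $l_i(\xi,v)$. For $w=(w_2,\dots,w_I)$ and $\omega=(\xi,v,w)$, set
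\[
\widetilde\cL(\omega)=\sum_j\cL_j-l_1-\sum_{i=2}^I\Big((l_i-w_i)_+-\sum_{i'<i}(l_{i'}-w_i)_+\Big).
\]
Let $w_i^*(\xi,v)=\max_{i'<i}l_{i'}$. The $i$th term of the last sum is at most
\[
(l_i-w_i)_+-(w_i^*-w_i)_+\le(l_i-w_i^*)_+,
\]
and it equals $(l_i-w_i^*)_+$ at $w_i=w_i^*$. Since $l_1+\sum_{i\ge2}(l_i-w_i^*)_+=\max_il_i$,
\begin{equation}\label{eq:layer}
\widetilde\cL(\xi,v,w)\ge\cL(\xi,v),\quad\text{with equality at }w=w^*(\xi,v).
\end{equation}

Using $l=l_+-(-l)_+$, write $\widetilde\cL(\omega)=\langle\alpha,(Z\omega)_+\rangle$ with uniform $\alpha,Z$. We include the rows of $\idty$ and $-\idty$ among those of $Z$. There are then uniform matrices $\Pi,R$ with
\[
\Pi Z=\idty,\qquad R(Z\omega)_+=\omega+(v,0,0).
\]
Put $M_1=|\alpha|_\infty+\|R\|_1$ and $M_2=\|\Pi\|_1+M_1\|\idty-Z\Pi\|_1$. The state is $\zeta=(z,p)$, where $z$ has one coordinate for each row of $Z$. The input is $h=(h^1,h^2,h^3,h^4)\ge0$, where $h^1,h^2$ have the dimension of $(v,w)$ and $h^3,h^4$ that of $z$. We define $W_0,\Gamma$ so that~\eqref{eq:red}, for $\varrho=0$, reads
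\begin{equation}\label{eq:net}
\begin{aligned}
\dot z&=-z+ZRz_++Z(0,h^1-h^2)+h^3-h^4,\\
\dot p&=-p+p_++\langle\alpha,z_+\rangle+M_2\,|h^3+h^4|_1.
\end{aligned}
\end{equation}
The last term is linear in $h$ because $h\ge0$.

\paragraph{Step 2: item 1.}
For any solution, put $\omega=(\xi,v,w)=\Pi z$, $\eta=z-Z\omega$ and $\psi=h^3-h^4$. Suppose first that $\varrho=0$. Then $|z_+-(Z\omega)_+|_1\le|\eta|_1$ and $\dot\eta=-\eta+(\idty-Z\Pi)\psi$. From~\eqref{eq:layer} and~\eqref{eq:net} we obtain
\begin{align*}
|\dot\xi-v|_1&\le\|R\|_1|\eta|_1+\|\Pi\|_1|\psi|_1,\\
\tfrac d{dt}|\eta|_1&\le-|\eta|_1+\|\idty-Z\Pi\|_1|\psi|_1,\\
\dot p&\ge\cL(\xi,v)-|\alpha|_\infty|\eta|_1+M_2|\psi|_1.
\end{align*}
By Proposition~\ref{pro:lagr}, $\frac d{dt}\cS(t,\xi)\le\cL(\xi,v)+|\dot\xi-v|_1$. With our choice of $M_1$ and $M_2$, the function
\[
\Theta=p-\cS(t,\xi)-M_1|\eta|_1
\]
therefore satisfies $\dot\Theta\ge0$. A disturbance changes each of the three estimates by at most $C|\varrho|$, so in general $\dot\Theta\ge-C|\varrho|$. Since $p(T)\ge\Theta(T)$ and $\Theta(0)\ge-C|\zeta(0)|$, item~1 follows. The constants depend only on the bounds for the uniform data.

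\paragraph{Step 3: item 2.}
Take the smooth path $\xi$ of Proposition~\ref{pro:lagr}, and put $v=\dot\xi$ and $w=w^*(\xi,v)$. Then $\omega$ is Lipschitz with compact support in $(0,T)$. Choose $h^1=(\dot v,\dot w)_+$, $h^2=(\dot v,\dot w)_-$ and $h^3=h^4=0$. The solution of~\eqref{eq:net} from $0$ has $z=Z\omega$ and $\dot p=p_-+\cL(\xi,\dot\xi)$. So $z(T)=0$ and $p(T)<0$. By homogeneity, a multiple $h_0$ of this input steers $0$ to $(0,-1)$.

For $\theta=(\theta_z,\theta_p)$, let $e_1$ be the first coordinate vector of the $z$-space and set
\begin{align*}
\mu_0(\theta)&=M_2|\theta_z|_1+(\theta_p)_-,\\
\mu(\theta)&=\Big(0,\ 0,\ (\theta_z)_++\frac{(\theta_p)_+}{2M_2}e_1,\ (\theta_z)_-+\frac{(\theta_p)_+}{2M_2}e_1\Big)\in\R^k_+.
\end{align*}
Then $\Gamma\mu(\theta)+\mu_0(\theta)(0,-1)=\theta$. By Gronwall's lemma, the input
\[
\mu_0(\theta)h_0+t^{-1}\mathbf 1_{[T-t,T]}\,\mu(\theta)
\]
steers $0$ to within $Ct|\theta|$ of $\theta$. Fix $t$ with $Ct\le1/8$. Replace $h_0$ and $t^{-1}\mathbf 1_{[T-t,T]}$ by nonnegative functions in $C_c^\infty(0,T)$ that are close to them in $L^1$. By~\eqref{eq:gr1}, the error can be kept at most $|\theta|/4$. The functions $\mu_i$ are $\mu_0$ and the coordinates of $\mu$.\qed

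\subsection{Proof of Corollary~\ref{cor:lure}}\label{app:lure}
Consider the system
\[
\dot\psi_1=u,\qquad\dot\psi_2=\psi_1,\qquad
\dot\zeta=-\zeta+W_0\sigma(\zeta)+\Gamma\Psi^\sigma(\psi_1,\psi_2),
\]
where, for $1\le j\le k$,
\[
\Psi_j^\sigma=\sigma(\psi_1-(j-1)\psi_2)-2\sigma(\psi_1-j\psi_2)+\sigma(\psi_1-(j+1)\psi_2).
\]
Up to a bounded term, $\Psi^\sigma_j$ equals $\Psi_j=(|\psi_2|-|\psi_1-j\psi_2|)_+$. Since $\Psi\ge0$, item~1 of Proposition~\ref{pro:net} excludes complete controllability for $T\le\tau$.

Let $T>\tau$, and let $h_i,\mu_i$ be as in item~2 of that proposition. We have $0\le\Psi_j\le|\psi_2|$, and $\Psi=\psi_2e_j$ when $\psi_1=j\psi_2\ge0$, where $e_j$ is the $j$th coordinate vector. Take a nonnegative multiple of $e^{jt}$ on any interval and cut it off close to the ends. This gives a smooth, compactly supported $\vartheta$ for which $\int\Psi(\dot\vartheta,\vartheta)\,dt$ is arbitrarily close to a prescribed nonnegative multiple of $e_j$.

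Divide $(0,T)$ into short intervals, and divide each of them into one subinterval for every pair $(i,j)$. Use that subinterval to reproduce the integral of the $j$th coordinate of $h_i$ over the short interval. We obtain functions $\vartheta_i\in C_c^\infty(0,T)$ with disjoint supports such that the primitives of $\Psi(\dot\vartheta_i,\vartheta_i)-h_i$ are uniformly as small as we wish.

Now let $\psi_2$ be the sum of $\sum_i\mu_i(\theta)\vartheta_i$ and the cubic polynomial that matches the prescribed values of $(\psi_1,\psi_2)$ at $0$ and $T$. Take $u=\ddot\psi_2$. Since $\Psi$ is homogeneous and Lipschitz,
\[
\Psi^\sigma(\dot\psi_2,\psi_2)=\sum_i\mu_i(\theta)\Psi(\dot\vartheta_i,\vartheta_i)+O(1+|x^0|+|x^1|)
\]
uniformly in $\theta$. By~\eqref{eq:gr1}, the endpoint $\zeta(T)$ satisfies~\eqref{eq:half}. Brouwer's theorem concludes the argument as in the proof of Theorem~\ref{thm:main}.\qed

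\end{document}
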